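\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Kara--Y\"uksel Theorem\\ on Robustness to Incorrect Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discounted, partially observed control problem with a weakly continuous transition kernel, an observation channel that is continuous in total variation, a bounded continuous cost and a compact action space. Kara and Y\"uksel proved that the optimal cost is continuous under weak convergence of priors, and that a policy designed for an incorrect prior becomes optimal in the limit. We give a short proof of these results, including the underlying convergence of costs uniformly over all policies. A single finite number $\omega$ measures how far the policy costs are from being equicontinuous in the initial state. One step of the dynamics gives $\omega\le\beta\omega$, where $\beta<1$ is the discount factor, so $\omega=0$. There is no induction over time stages, truncation of the horizon, tightness argument or filtering. The only fact about weak convergence quoted in the proof is the portmanteau theorem.
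\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

The state space $\X$ and the action space $\U$ are separable metric spaces with their Borel $\sigma$-algebras, and the observation space $\Y$ is a measurable space. The model is given by a transition kernel $\T(\dd x'|x,u)$, an observation channel $Q(\dd y|x)$ and a cost $c:\X\times\U\to\mathbb{R}$. Throughout, $c$ is bounded and measurable.

The initial state $X_0$ is drawn from a prior $P\in\mathcal{P}(\X)$, where $\mathcal{P}(\X)$ is the set of probability measures on $\X$. At time $t=0,1,\dots$ the controller receives $Y_t\sim Q(\cdot|X_t)$ and applies
\[
U_t=\gamma_t(Y_{[0,t]}),\qquad Y_{[0,t]}=(Y_0,\dots,Y_t),
\]
after which the state moves to $X_{t+1}\sim\T(\cdot|X_t,U_t)$. A \emph{policy} $\gamma=(\gamma_t)$ is any sequence of measurable maps $\gamma_t:\Y^{t+1}\to\U$, and $\Gamma$ is the set of policies. Letting $\gamma_t$ also depend on past actions would add nothing, since these are functions of past observations.

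For $\beta\in[0,1)$, the cost of a policy and the optimal cost are
\[
J_\beta(P,\gamma)=\sum_{t=0}^\infty\beta^tE_P^\gamma[c(X_t,U_t)],
\qquad
J_\beta^*(P)=\inf_{\gamma\in\Gamma}J_\beta(P,\gamma).
\]
The choice $\beta=0$ is the single-stage problem. Kara and Y\"uksel \cite{KY19} studied three questions about this model.

\medskip
\noindent\textbf{Problem P1: Continuity.} If $P_n\to P$ weakly, does $J_\beta^*(P_n)$ tend to $J_\beta^*(P)$?

\smallskip
\noindent\textbf{Problem P2: Robustness.} If, in addition, $\gamma^n$ is optimal for $P_n$, does its true cost $J_\beta(P,\gamma^n)$ tend to $J_\beta^*(P)$?

\smallskip
\noindent\textbf{Problem P3: Empirical consistency.} Do both limits hold almost surely when $P_n$ is the empirical measure of an i.i.d.\ sample from $P$?

\medskip
Their main theorem and its consequences \cite[Theorems 2.12, 3.3 and 4.2]{KY19} answer all three positively when $\T$ is weakly continuous, $Q$ is continuous in total variation, $c$ is non-negative, bounded and continuous, and $\U$ is compact. Our contribution is a simpler proof under these hypotheses. The sign of $c$ and the Euclidean setting of \cite{KY19} play no role in it.

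The proof consists of Lemma~\ref{lem:osc}, Lemma~\ref{lem:step} and the paragraph following Theorem~\ref{thm:main}. These settle P1. Sections~\ref{sec:robust} and~\ref{sec:emp} deduce the answers to P2 and P3 in a few lines.

\subsection{Literature review}

The proof in \cite{KY19} truncates the horizon and treats each stage separately. For a given stage, a backward induction through nested integrals shows that the expected cost is equicontinuous in the initial state over all policies. Each step uses tightness and an Arzel\`a--Ascoli approximation \cite[Lemma 2.11 and Appendix A.1]{KY19}. Finally, one quotes the theorem that weak convergence is uniform on bounded equicontinuous families. Truncation and a stage-by-stage analysis are also used for incorrect transition kernels in \cite[Theorem 2.2]{KY20}. The inductive step can be shortened by quoting \cite[Theorem 5.2]{FKZ} or \cite[Lemma 1]{KSY}. This moves the work into those results and leaves the induction and the truncation in place.

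A second route passes through the non-linear filter. Under the same conditions on $\T$ and $Q$, Feinberg, Kasyanov and Zgurovsky \cite{FKZ} proved that the filter has a weakly continuous transition kernel, and Kara, Saldi and Y\"uksel \cite{KSY} gave a more concise proof. Dynamic programming then shows that the value is continuous in the \emph{posterior}. One must still handle the first Bayes update for P1, and the cost of a mismatched policy for P2. Quantitative cost bounds along this route, under additional regularity, appear in \cite{DKY}. Recent accounts of robustness to priors \cite{KY24,DOY} refer back to \cite{KY19}.

The ingredients of our proof have earlier sources. Lemma~\ref{lem:osc} is a quantitative form of Ranga Rao's theorem \cite{RR}. It is proved by the classical method of partitioning into continuity sets; see \cite{RR} and Billingsley and Tops{\o}e \cite{BT}, who characterize uniform convergence through oscillations. The recursion \eqref{eq:rec} for the cost of a policy is the one behind the $\alpha$-vectors of Smallwood and Sondik \cite{SS}. Discounted recursions for a distance between states, similar to Lemma~\ref{lem:step}, underlie the bisimulation metrics of Ferns, Panangaden and Precup \cite{FPP} for fully observed models.

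The step we have not found elsewhere is to apply the contraction to the \emph{local oscillation} of the family of all policy costs. The integration results in \cite{KY19,FKZ,KSY} take equicontinuity as a hypothesis, so it has to be built up one stage at a time. Lemma~\ref{lem:osc} holds for every uniformly bounded family of Borel functions. It can therefore be applied directly to the infinite-horizon costs, before anything is known about their continuity.

\subsection{Convergence of probability measures and a supporting result}

Weak convergence $\mu_n\to\mu$ means that $\int f\,\dd\mu_n\to\int f\,\dd\mu$ for all bounded continuous $f$. By the portmanteau theorem \cite[Theorem 11.1.1]{Dudley}, it implies $\mu_n(A)\to\mu(A)$ for every Borel set $A$ with $\mu(\partial A)=0$. We normalize total variation as $\|\mu-\nu\|_{TV}=\sup|\int f\,\dd\mu-\int f\,\dd\nu|$, the supremum being over measurable $f$ with $|f|\le1$.

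Let $\F$ be a non-empty family of Borel functions $\X\to[-M,M]$, where $M<\infty$. Put
\begin{equation}\label{eq:def}
d(\mu,\nu)=\sup_{f\in\F}\Big|\int f\,\dd\mu-\int f\,\dd\nu\Big|,
\qquad
\omega=\sup\ \limsup_{n\to\infty}d(\delta_{x_n},\delta_{x_n'}),
\end{equation}
where the second supremum is over all pairs of sequences $(x_n)$, $(x_n')$ with a common limit in $\X$. Thus $\omega\in[0,2M]$ is the supremum of the local oscillations of $\F$. The next lemma says that measures with a common limit can be separated no further than points with a common limit.

\begin{lemma}\label{lem:osc}
If $\mu_n\to\mu$ and $\nu_n\to\mu$ weakly in $\mathcal{P}(\X)$, then $\limsup_n d(\mu_n,\nu_n)\le\omega$.
\end{lemma}

\begin{proof}
Fix $b>\omega$. Every $x\in\X$ is the center of an open ball on which each $f\in\F$ varies by at most $b$. Otherwise there would be $x_n,x_n'$ within $1/n$ of $x$ with $d(\delta_{x_n},\delta_{x_n'})>b$. At most countably many spheres about $x$ have positive $\mu$-measure, so we may shrink the ball to make its boundary $\mu$-null.

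By separability, countably many of these balls $B_1,B_2,\dots$ cover $\X$. The sets $A_i=B_i\setminus\bigcup_{j<i}B_j$ partition $\X$ and have $\mu$-null boundaries, so $\mu_n(A_i)\to\mu(A_i)$ for each $i$. As in Scheff\'e's lemma, dominated convergence gives
\[
\sum_i|\mu_n(A_i)-\mu(A_i)|=2\sum_i\big(\mu(A_i)-\mu_n(A_i)\big)^+\to0,
\]
and likewise for $\nu_n$.

Given $f\in\F$, let $g$ equal $\inf_{A_i}f$ on each non-empty $A_i$. Then $|g|\le M$ and $0\le f-g\le b$. The integrals of $f-g$ against $\mu_n$ and $\nu_n$ both lie in $[0,b]$, and hence
\[
\Big|\int f\,\dd\mu_n-\int f\,\dd\nu_n\Big|\le b+M\sum_i|\mu_n(A_i)-\nu_n(A_i)|.
\]
The right side does not depend on $f$ and tends to $b$. Let $b\downarrow\omega$.
\end{proof}

\section{Continuity of the Optimal Cost in the Prior}\label{sec:cont}

\subsection{The discounted setup and a one-step inequality}

Write $V_\gamma(x)=J_\beta(\delta_x,\gamma)$ and $M=\|c\|_\infty/(1-\beta)$. By the definition of the controlled process, $E_P^\gamma[c(X_t,U_t)]$ is the iterated integral of $c(x_t,\gamma_t(y_{[0,t]}))$ against
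\begin{equation}\label{eq:law}
P(\dd x_0)\,Q(\dd y_0|x_0)\prod_{s=1}^t\T\big(\dd x_s|x_{s-1},\gamma_{s-1}(y_{[0,s-1]})\big)\,Q(\dd y_s|x_s).
\end{equation}
Each inner integral is measurable in the outer variables. Hence $V_\gamma$ is Borel, $|V_\gamma|\le M$ and $J_\beta(P,\gamma)=\int V_\gamma\,\dd P$. From now on $d$ and $\omega$ are the quantities \eqref{eq:def} for $\F=\{V_\gamma:\gamma\in\Gamma\}$, so that
\[
d(P,P')=\sup_{\gamma\in\Gamma}|J_\beta(P,\gamma)-J_\beta(P',\gamma)|.
\]
The infima of two bounded functions differ by at most their uniform distance, so
\begin{equation}\label{eq:inf}
|J_\beta^*(P)-J_\beta^*(P')|\le d(P,P').
\end{equation}

\begin{lemma}\label{lem:step}
For bounded measurable $c$ and all $x,x'\in\X$,
\begin{equation}\label{eq:step}
\begin{split}
d(\delta_x,\delta_{x'})\le{}&M\,\|Q(\cdot|x)-Q(\cdot|x')\|_{TV}\\
&+\sup_{u\in\U}\Big\{|c(x,u)-c(x',u)|+\beta\,d\big(\T(\cdot|x,u),\T(\cdot|x',u)\big)\Big\}.
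\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\gamma\in\Gamma$. Its continuation after a first observation $y$ is the policy $\gamma^y\in\Gamma$ with $\gamma^y_t(\cdot)=\gamma_{t+1}(y,\cdot)$. For $t\ge1$, hold $(x_0,y_0)=(x,y)$ fixed in \eqref{eq:law}. The remaining integral is the expected cost of $\gamma^y$ at stage $t-1$ under the prior $\T(\cdot|x,\gamma_0(y))$. Summing over $t$ with weights $\beta^t$ gives
\begin{equation}\label{eq:rec}
V_\gamma(x)=\int h(x,y)\,Q(\dd y|x),\qquad
h(x,y)=c(x,\gamma_0(y))+\beta J_\beta\big(\T(\cdot|x,\gamma_0(y)),\gamma^y\big).
\end{equation}
The function $h$ is defined everywhere, measurable, and bounded in absolute value by $M$. Therefore
\[
|V_\gamma(x)-V_\gamma(x')|\le M\,\|Q(\cdot|x)-Q(\cdot|x')\|_{TV}+\sup_{y\in\Y}|h(x,y)-h(x',y)|.
\]
For each $y$, the values $h(x,y)$ and $h(x',y)$ involve the same action $\gamma_0(y)$ and the same policy $\gamma^y$. So they differ by at most the supremum in \eqref{eq:step}. Now take the supremum over $\gamma$.
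\end{proof}

\subsection{Weak convergence}

The following is \cite[Assumption 2.3]{KY19}, without the requirement $c\ge0$.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(a)] If $(x_n,u_n)\to(x,u)$, then $\T(\cdot|x_n,u_n)\to\T(\cdot|x,u)$ weakly.
\item[(b)] If $x_n\to x$, then $\|Q(\cdot|x_n)-Q(\cdot|x)\|_{TV}\to0$.
\item[(c)] The cost $c$ is bounded and jointly continuous.
\item[(d)] The action space $\U$ is compact.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $\beta\in[0,1)$. If $P_n\to P$ weakly, then
\[
\sup_{\gamma\in\Gamma}|J_\beta(P_n,\gamma)-J_\beta(P,\gamma)|\to0
\qquad\text{and}\qquad
J_\beta^*(P_n)\to J_\beta^*(P).
\]
\end{theorem}

\begin{proof}
Let $x_n\to x$ and $x_n'\to x$, and put $L=\limsup_n d(\delta_{x_n},\delta_{x_n'})$. Apply \eqref{eq:step} to $x_n,x_n'$, and choose $u_n$ attaining the supremum there to within $1/n$. Pass to a subsequence along which $d(\delta_{x_n},\delta_{x_n'})\to L$ and, by (d), $u_n\to u$ for some $u\in\U$. The channel term tends to $0$ by (b), and $|c(x_n,u_n)-c(x_n',u_n)|\to0$ by (c). By (a), both $\T(\cdot|x_n,u_n)$ and $\T(\cdot|x_n',u_n)$ converge weakly to $\T(\cdot|x,u)$, so Lemma~\ref{lem:osc} gives $L\le\beta\omega$. The two sequences were arbitrary, and thus
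\[
\omega\le\beta\omega.
\]
Since $\omega$ is finite and $\beta<1$, we have $\omega=0$. Lemma~\ref{lem:osc} with $\mu_n=P_n$ and $\nu_n=P$ now gives $d(P_n,P)\to0$, which is the first claim. The second follows from \eqref{eq:inf}.
\end{proof}

\subsection{Some remarks on finite horizons and discontinuous channels}

\begin{remark}
The case $\beta=0$ is the single-stage theorem \cite[Theorem 2.5]{KY19}. There $\T$ is irrelevant and can be taken constant, so (a) is not needed.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also yields the stage-wise statement \cite[Lemma 2.11]{KY19}: under Assumption~\ref{as}, if $P_n\to P$ weakly, then for each $k$,
\[
\sup_{\gamma\in\Gamma}\big|E_{P_n}^\gamma[c(X_k,U_k)]-E_P^\gamma[c(X_k,U_k)]\big|\to0.
\]
To see this, add to the state a counter $t\in\{0,1,\dots\}$ that starts at $0$ and increases by one at each step. Use the cost $2^kc(x,u)1_{\{t=k\}}$ and $\beta=1/2$. The enlarged model satisfies Assumption~\ref{as}, and the discounted cost of $\gamma$ in it is $E_P^\gamma[c(X_k,U_k)]$.
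\end{remark}

\begin{remark}
Condition (b) cannot be dropped \cite[Example 2.1]{KY19}, but the proof bounds the effect of its failure. Assume only (a), (c) and (d), and let
\[
q=\sup\ \limsup_{n\to\infty}\|Q(\cdot|x_n)-Q(\cdot|x_n')\|_{TV},
\]
the supremum again being over pairs of sequences with a common limit. The same proof gives $\omega\le Mq+\beta\omega$. Hence $\limsup_n d(P_n,P)\le q\|c\|_\infty/(1-\beta)^2$ whenever $P_n\to P$ weakly.
\end{remark}

\section{Robustness}\label{sec:robust}

Call $\gamma$ \emph{$\varepsilon$-optimal} for $P$ if $J_\beta(P,\gamma)\le J_\beta^*(P)+\varepsilon$. Such policies exist for every $\varepsilon>0$, so the next statement needs no existence theorem. Exactly optimal policies, as in \cite[Theorem 3.3]{KY19}, are the case $\varepsilon_n=0$.

\begin{theorem}\label{thm:robust}
Let Assumption~\ref{as} hold, let $\beta\in[0,1)$, and let $P_n\to P$ weakly. If $\gamma^n$ is $\varepsilon_n$-optimal for $P_n$ and $\varepsilon_n\to0$, then $J_\beta(P,\gamma^n)\to J_\beta^*(P)$.
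\end{theorem}

\begin{proof}
We have $J_\beta(P,\gamma^n)\le J_\beta(P_n,\gamma^n)+d(P_n,P)\le J_\beta^*(P_n)+\varepsilon_n+d(P_n,P)$. With \eqref{eq:inf}, this gives
\begin{equation}\label{eq:mismatch}
0\le J_\beta(P,\gamma^n)-J_\beta^*(P)\le2\,d(P_n,P)+\varepsilon_n.
\end{equation}
The right side tends to $0$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Inequalities \eqref{eq:inf} and \eqref{eq:mismatch} require only that $c$ be bounded and measurable. So does the bound $d(P_n,P)\le M\|P_n-P\|_{TV}$, which follows from $|V_\gamma|\le M$. Together they recover the total variation estimates of \cite[Theorems 2.13 and 3.2]{KY19} with the same constants.
\end{remark}

\section{Implications for Empirical Learning}\label{sec:emp}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $P$, and let $P_n=\frac1n\sum_{i=1}^n\delta_{\xi_i}$. A policy $\gamma^n$ is chosen from the sample, and $J_\beta(P,\gamma^n)$ is its cost on an independent run of the system.

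\begin{corollary}
Let Assumption~\ref{as} hold and let $\beta\in[0,1)$. If $\gamma^n$ is $\varepsilon_n$-optimal for $P_n$ and $\varepsilon_n\to0$, then almost surely both $J_\beta^*(P_n)$ and $J_\beta(P,\gamma^n)$ converge to $J_\beta^*(P)$.
\end{corollary}

\begin{proof}
By Varadarajan's theorem \cite[Theorem 11.4.1]{Dudley}, the empirical measures of an i.i.d.\ sequence in a separable metric space almost surely converge weakly to the common law. Apply Theorems~\ref{thm:main} and~\ref{thm:robust} to each sample path on which this happens.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{as}, continuity and robustness of the discounted problem with respect to weak convergence of priors follow from two elementary estimates. The first bounds the effect of a weak perturbation by the local oscillation of the policy costs. The second, combined with the first, bounds this oscillation by $\beta$ times itself. Discounting is essential: for the average cost criterion, continuity can fail under the same assumptions \cite[Section 2.3]{KY19}.

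\end{document}
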